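\documentclass[runningheads]{llncs}

\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{hyperref}

\newcommand{\zero}{\texttt{0}}
\newcommand{\one}{\texttt{1}}
\newcommand{\two}{\texttt{2}}

\begin{document}

\title{A Short Proof that NU-systems Can Beat L-systems and Macro-Schemes at Once}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{NU-systems Can Beat L-systems and Macro-Schemes at Once}
\institute{}

\maketitle

\begin{abstract}
The repetitiveness measures $\ell$, $b$, and $\nu$ are the sizes of the smallest L-system, bidirectional macro-scheme, and NU-system generating a string. Navarro and Urbina proved that $\nu=o(\min(\ell,b))$ on some string family. Their proof combines a hard family of Kociumaka et al.\ with a lower bound on the substring complexity $\delta$, and its NU-systems have size $O(\log n)$ for strings of length $n$.

In this paper we give a shorter proof that needs neither ingredient. We concatenate a constant number of levels of one morphism on three symbols, and show by counting that the levels can be chosen so that $\nu=O(1)$, $\ell=\Omega(\log n/\log\log n)$, and $b=\Omega(\sqrt n)$. Together with the known inequalities among the other measures, the same strings also yield their theorem that $\ell$ is incomparable with $\delta$ and nine other measures.
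\keywords{L-systems \and NU-systems \and Repetitiveness measures}
\end{abstract}

\section{Introduction}

Collections of genomes or of versioned documents are highly compressible because most of their content is repeated. The usual way to exploit this is to replace substrings by pointers to other occurrences. The size $b$ of the smallest {\em bidirectional macro-scheme} \cite{SS82} measures how far such copying can go, and it is asymptotically bounded from below by the substring complexity measure $\delta$ \cite{KNP20}.

A string may also be regular because it arises by iterating a morphism. Navarro and Urbina \cite{NU21} captured this with {\em L-systems}, which adapt Lindenmayer's parallel grammars \cite{Lin68} to compression, and with {\em NU-systems}, which can both iterate and copy. The corresponding measures are $\ell$ and $\nu$, and $\nu=O(\min(\ell,b))$ always holds.

The same authors then proved two theorems \cite{NU22}. The first is that $\ell$ is incomparable with $\delta$ and with most measures based on copying. The second, our main subject, is that $\nu=o(\min(\ell,b))$ on some family, so a NU-system can do more than the better of its two components. This work was continued in conference and journal versions \cite{NU23,NU25}; our comparisons and statement numbers refer to the preprint \cite{NU22}.

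Their proof of the second theorem concatenates two strings. One comes from a family of Kociumaka et al.\ \cite{KNP20} that needs $\Omega(\log^2 n)$ bits, which makes $\ell$ large. The other is a ``staircase'' of growing runs. Counting its substrings shows that $\delta$ is large, and hence so is $b$. The NU-system cuts logarithmically many pieces out of the levels of two morphisms, on five symbols in total.

Much less suffices. An L-system chooses its depth once, whereas a NU-system chooses a depth in every extraction. We therefore concatenate a few levels of the staircase morphism, at independent depths. There are too many such strings for small L-systems to generate them all. Our results are as follows:
\begin{enumerate}
\item We obtain a family on three symbols with $\nu=O(1)$, $\ell=\Omega(\log n/\log\log n)$, and $b=\Omega(\sqrt n)$ (Theorem~\ref{thm:nu}). The whole argument is Lemma~\ref{lem:count} and the proof of that theorem. It uses only the definitions: the family of Kociumaka et al., the measure $\delta$, and the inequality $\delta=O(b)$ play no role.
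\item We derive the incomparability theorem, with the gaps stated in \cite{NU22}, from the same strings (Theorem~\ref{thm:inc}). Here, like \cite{NU22}, we use the known inequalities among the measures other than $\ell$ and $\nu$.
\item We follow \cite{NU22} in requiring that the depth of an L-system be polynomial in $n$, but we also show that our lower bounds survive without this requirement (Section~\ref{sec:depth}). The two theorems do not depend on that section.
\end{enumerate}

Several ideas are inherited. The staircase morphism, the plan of joining the staircase to a string that is hard for $\ell$, and the count of the bits of an L-system are from \cite{NU22}. Concatenating by means of extractions is from \cite{NU21}. Our bound on $b$ is the usual argument behind string attractors \cite{KP18}, and runs of freely chosen lengths appear in the grammar lower bounds of Charikar et al.\ \cite{Cha05}. What we add is the observation that a constant number of further levels of the staircase morphism already defeats L-systems.

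\section{Basic concepts}

This section fixes the notation and recalls the measures we compare.

\subsection{Strings and morphisms}

We write $|w|$ for the length of a string $w$, and $w[i:j]$ for its substring from position $i$ to position $j$. The length of the string being measured is always $n$, and logarithms are in base $2$. A {\em morphism} $\varphi$ on an alphabet $\Sigma$ assigns to each symbol $a$ a string $\varphi(a)\in\Sigma^*$, its {\em rule}, and acts on strings symbol by symbol. It is {\em non-erasing} if no rule is empty, and a {\em coding} if every rule has length $1$. We call $\varphi^t(a)$ the {\em level} $t$ of $a$.

All our strings are built from the morphism
\[
\psi:\qquad \zero\to\zero,\qquad \one\to\zero\one,\qquad \two\to\two\one .
\]
By induction, the levels of $\one$ are the {\em blocks} $\psi^i(\one)=\zero^i\one$, and the levels of $\two$ are the {\em staircases}
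\[
y_m=\psi^m(\two)=\two\cdot\one\cdot\zero\one\cdot\zero^2\one\cdots\zero^{m-1}\one,
\qquad |y_m|=1+m(m+1)/2 .
\]

\subsection{Repetitiveness measures}

\subsubsection{Macro-schemes.}
A {\em bidirectional macro-scheme} cuts $w$ into phrases. Each phrase longer than one symbol points to an occurrence of itself at another position, and the pointers must allow $w$ to be decoded. The least possible number of phrases is $b$ \cite{SS82}.

\subsubsection{Other measures.}
The following are needed only in Section~\ref{sec:inc}. The measure $\delta$ is the maximum of $P_w(t)/t$ over $t\ge1$, where $P_w(t)$ counts the distinct substrings of length $t$. The size of the smallest context-free grammar for $\{w\}$ is $g$; it is $g_{rl}$ if rules $A\to B^t$ are allowed at constant cost. The Burrows-Wheeler transform is a permutation of the symbols of $w$, and $r$ is its number of runs. The LZ-End parse \cite{KN10} proceeds from left to right. Its next phrase is the longest one with an occurrence ending where an earlier phrase ends, or a single symbol if there is none. Its number of phrases is $z_e$.

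We refer to Navarro's survey \cite{Nav21} for string attractors ($\gamma$), lexicographic parses ($v$), collage systems ($c$), and Lempel-Ziv parses ($z$, $z_{no}$). Let
\[
\mathcal M=\{\delta,\gamma,b,v,c,g_{rl},z,z_{no},z_e,r\}.
\]
The known hierarchy of these measures \cite{Nav21,NOP21} gives, on all strings,
\begin{equation}\label{eq:hier}
\mu=\Omega(\delta)\quad\text{and}\quad \mu=O(g_{rl}+z_e+r)\qquad\text{for every }\mu\in\mathcal M .
\end{equation}

\section{The measure $\ell$ and a counting bound}

An {\em L-system} $(\Sigma,\varphi,\tau,s,d,n)$ consists of an alphabet $\Sigma$, a non-erasing morphism $\varphi$, a coding $\tau$, an {\em axiom} $s\in\Sigma^+$, a {\em depth} $d$, and a length $n$. It generates $\tau(\varphi^d(s))[1:n]$. Its size is $\sum_{a\in\Sigma}|\varphi(a)|+|s|+|\Sigma|+2$, and $\ell(w)$ is the least size of an L-system generating $w$. As in \cite{NU22}, the depth must fit in $O(\log n)$ bits. Thus we fix an integer $h\ge1$ and require $d\le n^h$. Hidden constants may depend on $h$, and we put $k_0=4h+4$.

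Consider all the ways of concatenating $k$ levels of $\one$, at depths from $m$ to $2m-1$:
\[
X_{m,k}=\{\,\zero^{i_1}\one\cdots\zero^{i_k}\one \mid m\le i_1,\dots,i_k<2m\,\}.
\]
This set has $m^k$ strings, each of length at most $2km$.

\begin{lemma}\label{lem:count}
Let $k_0\le k\le m$, and let $u\in\{\zero,\one,\two\}^*$ have length at most $2m^2$. There exists $x\in X_{m,k}$ with $\ell(ux)=\Omega(k\log m/\log(k\log m))$.
\end{lemma}

\begin{proof}
Let $L$ be the largest value of $\ell$ on the $m^k$ strings $ux$. A system of size at most $L$ has at most $L$ symbols, and those other than $\zero,\one,\two$ can be renamed at will. Hence $(\Sigma,\varphi,\tau,s)$ can be written in $O(L\log L)$ bits. Since $n\le4m^2$ and $d\le n^h$, there are $O(m^{2h+2})$ choices for the pair $(d,n)$. Different strings need different systems, so
\[
m^k\le 2^{O(L\log L)}\cdot m^{2h+2}.
\]
As $2h+2\le k/2$, this gives $L\log L=\Omega(k\log m)$, and the claim follows.\qed
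\end{proof}

\section{A family where $\nu$ is constant}

A {\em NU-system} \cite{NU21,NU22} is an L-system whose rules may also contain {\em extractions} $a(t)[i:j]$, each counting $4$ towards the size. When a rule is applied, such an extraction is replaced by positions $i$ to $j$ of level $t$ of $a$, passed through the coding. The indices $t,i,j$ must be at most $n$, and extractions must not depend on one another circularly. The least size of a NU-system generating $w$ is $\nu(w)$. We only extract whole levels, for which we write $a(t)$.

\begin{theorem}\label{thm:nu}
There exists a family of strings over $\{\zero,\one,\two\}$ where $\nu=O(1)$, $\ell=\Omega(\log n/\log\log n)$, and $b=\Omega(\sqrt n)$. In particular, $\nu=o(\min(\ell,b))$ in this family.
\end{theorem}

\begin{proof}
Let $k=k_0$. For each $m\ge k$, apply Lemma~\ref{lem:count} with $u=y_m$. We get a string
\[
w=y_m\cdot\zero^{i_1}\one\cdots\zero^{i_k}\one=\psi^m(\two)\,\psi^{i_1}(\one)\cdots\psi^{i_k}(\one),
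\qquad m\le i_j<2m,
\]
with $m^2/2\le n\le4m^2$ and $\ell(w)=\Omega(\log n/\log\log n)$.

To bound $\nu$, add to $\psi$ a new symbol $S$ with the rule
\[
S\to\two(m)\,\one(i_1)\cdots\one(i_k).
\]
With axiom $S$, identity coding, depth $1$, and length $n$, this system generates $w$. Its levels are below $2m\le n$, and the symbols it extracts from never lead back to $S$. It is thus a valid NU-system, of size $4k+16=O(1)$.

To bound $b$, note that each of the substrings $\one\zero^i\one$ with $1\le i<m$ occurs exactly once in $w$. None of them can lie inside a phrase of a macro-scheme, since the source of that phrase would contain a second occurrence. So each has a phrase boundary between two of its symbols. Any two of these substrings share at most one position, so the $m-1$ boundaries are distinct. Thus $b\ge m=\Omega(\sqrt n)$.\qed
\end{proof}

The gap between $\nu$ and $\ell$ is the factor $\log n/\log\log n$ obtained in \cite{NU22}, and the gap between $\nu$ and $b$ grows from $\sqrt n/\log n$ to $\sqrt n$. Taking $k=\lceil\log m\rceil$ in the same proof, for large $m$, gives exactly the bounds of \cite{NU22}: $\nu=O(\log n)$, $\ell=\Omega(\log^2n/\log\log n)$, and $b=\Omega(\sqrt n)$.

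\section{Incomparability of $\ell$ with the copy-based measures}\label{sec:inc}

Each of the two parts of the strings above gives one direction of the incomparability theorem. The staircase is easy for L-systems and hard for copying \cite[Lemma 1]{NU22}. Its unique substrings show this directly.

\begin{lemma}\label{lem:delta}
On the strings $y_m$, it holds that $\ell=O(1)$ and $\delta=\Theta(\sqrt n)$.
\end{lemma}

\begin{proof}
The morphism $\psi$ generates $y_m$ from the axiom $\two$ at depth $m$, so $\ell=O(1)$. For $m\ge2$, any $m$ consecutive symbols of $y_m$ include a $\one$. Hence every substring of length $2m$ contains some $\one\zero^i\one$, and therefore occurs only once. This gives $\delta\ge(n-2m+1)/(2m)=\Omega(\sqrt n)$. Conversely, $y_m$ has $O(m)$ runs, so $\delta=O(g_{rl})=O(\sqrt n)$.\qed
\end{proof}

The free blocks behave in the opposite way. To handle LZ-End we put a long run in front of them, as in \cite[Lemma 3]{NU22}; the bound on $r$ is argued as in \cite[Lemma 4]{NU22}.

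\begin{lemma}\label{lem:blocks}
There exists a family of binary strings where $g_{rl}$, $z_e$, and $r$ are all $O(\log n)$, while $\ell=\Omega(\log^2n/\log\log n)$.
\end{lemma}

\begin{proof}
For large $m$, apply Lemma~\ref{lem:count} with $k=\lceil\log m\rceil$ and $u=\zero^{2m}\one$. The resulting string consists of $k+1$ blocks. It has $\log n=\Theta(\log m)$, so $\ell=\Omega(\log^2n/\log\log n)$. One run-length rule per block gives $g_{rl}=O(k)$. Any permutation of the string has only $k+1$ symbols $\one$, so $r=O(k)$.

In the LZ-End parse, each phrase after the first at least doubles the parsed prefix, until the initial run is completed. This takes $O(\log m)$ phrases. The first $\one$ cannot be copied, so a phrase ends there. From then on, the unparsed part of the current block is a suffix of $\zero^{2m}\one$, so every further phrase contains a $\one$. Thus $z_e=O(\log m+k)$. The argument is unchanged if each phrase carries an explicit last symbol, as in \cite{KN10}.\qed
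\end{proof}

We collect these facts in the first theorem of \cite{NU22}. Its last two bounds are due to \cite{NU21}.

\begin{theorem}\label{thm:inc}
For every $\mu\in\{\delta,\gamma,b,v,c,g_{rl},z,z_{no},z_e,r\}$, there exists a family where $\mu=\Omega(\ell\sqrt n)$ and a family where $\ell=\Omega(\mu\log n/\log\log n)$. Hence $\ell$ is incomparable with all these measures. Moreover, $\ell=O(g)$ and $\nu=O(\ell)$ on all strings.
\end{theorem}

\begin{proof}
By (\ref{eq:hier}), the two families are those of Lemmas~\ref{lem:delta} and~\ref{lem:blocks}. A smallest grammar, taken without empty rules, becomes an L-system of size $O(g)$ if we add $a\to a$ for each terminal and use the height of the grammar as the depth. Finally, an L-system is a NU-system without extractions.\qed
\end{proof}

\section{The bound on the depth is not needed}\label{sec:depth}

Lemma~\ref{lem:count} used the convention $d\le n^h$. We show here that larger depths would not help. Periodicity of prefixes under an iterated morphism is a well-known phenomenon (see, e.g., \cite{Hon07}), and we need only the following explicit form.

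\begin{lemma}\label{lem:depth}
If an L-system with $\sigma$ symbols and arbitrary depth generates a string of length $n\ge1$, then it generates the same string at some depth below $n\sigma^\sigma$.
\end{lemma}

\begin{proof}
Let $d$ be the least depth that works. For $0\le t\le d$, let $u_t$ be the shortest prefix of $\varphi^t(s)$ with $|\varphi^{d-t}(u_t)|\ge n$. If $t<d$ and $u_t=xa$ with $a\in\Sigma$, then $u_{t+1}$ is $\varphi(x)$ followed by a non-empty prefix of $\varphi(a)$. Hence $1\le|u_0|\le\dots\le|u_d|=n$. Moreover, $|u_{t+1}|=|u_t|$ forces $u_{t+1}=f(u_t)$, where the coding $f$ sends each symbol to the first symbol of its rule.

Suppose that $d\ge n\sigma^\sigma$. Then $\sigma^\sigma+1$ consecutive strings $u_t$ have equal length. There are only $\sigma^\sigma$ codings, so two of $f^0,\dots,f^{\sigma^\sigma}$ coincide, and $u_p=u_q$ for some $p<q$. The string $\varphi^{d-q}(u_q)$ has length at least $n$ and is a prefix of both $\varphi^d(s)$ and $\varphi^{d-q+p}(s)$. So the depth $d-q+p$ also works, a contradiction.\qed
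\end{proof}

A system of size at most $L$ can thus be assumed to have depth below $nL^L$. The factor $L^L$ is absorbed by $2^{O(L\log L)}$, so the count in Lemma~\ref{lem:count} goes through as for $h=1$. All our lower bounds on $\ell$ therefore hold for unrestricted depths, with $k_0=8$.

\section{Conclusions and open questions}

One morphism on three symbols accounts for both theorems of Navarro and Urbina. A single level of it defeats copying, a constant number of levels at independent depths defeats L-systems, and a NU-system pays a constant for each level. In particular, the separation already holds for NU-systems of constant size that use extractions only in their initial rule, and only to concatenate whole levels.

Like the original proof, ours shows that hard strings exist without naming them. Is there an explicit choice of the depths $i_1,\dots,i_k$ with an equally short proof that $\ell=\Omega(\log n/\log\log n)$? It would also be interesting to know how large $\ell$ can be on a family with $\nu=O(1)$. Such a family has only polynomially many strings of each length, so a larger gap would call for an argument other than our count.

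\end{document}
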